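# Likelihood-Free POMDP Planning with a Learned Alternative Observation Space and Guarantees Against a Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for simplified POMDP observation models usually rely on the original observation likelihood, whereas a camera or renderer supplies only samples. We study POMDPs with $n$ states, known dynamics and rewards, horizon $L$, total reward in $[0,1]$, and an arbitrary observation model that can only be sampled. For atomless observation models, no upper bound below the fully observable value can be certified. We therefore compare with the policies whose value-to-go depends on the latest observation through mixtures of classifiers from a class of VC dimension $d$. For suitable classes, these include finite-state controllers and all small circuits that read the entire history. Given an exact classification oracle, we compute an upper bound on all these policies and a policy whose value is at least that bound minus $\varepsilon$. Our first method is a polynomial-time reduction to classification and tabular POMDP planning. Our second takes time exponential in $n$ and uses $\tilde O(n(d+n^2L^2)L^2/\varepsilon^2)$ samples. This is worst-case optimal up to logarithms when $d\ge n^2L^2$.

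## 1 Introduction

Planning from images is expensive partly because the observation space is very large. Kong and Indelman [1] proposed switching to an alternative observation space at selected nodes of the belief tree, and refining that choice until bounds on the actions separate. They name learned representations as a candidate space and develop the case in which the state is revealed. Their later work pairs this upper bound with an open-loop lower bound [2].

These two extremes need no knowledge of the sensor. Existing guarantees between them typically use the observation density [3,4] or its smoothness [5]. Without the density, a standard tree search over continuous observations degenerates to the fully observable approximation [6]. This leaves a basic question for the program of [1]. *Can an alternative observation model be learned from samples alone, for any sensor, with tight performance guarantees?*

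Earlier sample-based methods do not settle it. Lee et al. [7] learn from episodes labelled with states, but their bounds either grow with the number of observations or assume that the true model lies in a given class. Simulation can evaluate a policy class uniformly [8], which leaves the search over that class unsolved. Bagnell et al. [9] reduce policy search to classification, for memoryless policies and given suitable baseline state distributions.

The closest ideas come from learning theory. Regularity lemmas construct models that a class of tests cannot distinguish from reality [10]. Such models support optimal decisions in one-step problems [11,12], and they describe efficient testing between two fixed hypotheses from repeated samples [13]. Our first algorithm carries this technique into closed-loop planning. Our second uses point-based value iteration [14], least favorable models as in robust POMDPs [15], and the sparsification argument behind margin bounds [16].

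Our contributions, for finite state spaces with known dynamics and rewards, are as follows.

- (a) For atomless sensors, samples cannot certify any improvement on the fully observable bound (Proposition 1). Some restriction, such as a comparison class, is therefore necessary.
- (b) With a classification oracle and a tabular solver, we learn in polynomial time an alternative observation model of polynomial size. Up to $\varepsilon$, its optimal value bounds the whole comparison class and is achieved with the real sensor (Theorem 1).
- (c) With the same oracle and time exponential in $n$, node-dependent alternative models need only $\tilde O(ndL^2/\varepsilon^2)$ samples when $d\ge n^2L^2$ (Theorem 2).
- (d) This rate is optimal up to logarithms in the worst case (Theorem 3).

To our knowledge, these are the first guarantees for a learned POMDP observation model that cover history-dependent policies and assume nothing about the sensor.

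## 2 Preliminaries and Notations

The state space $\mathcal X$ has $n\ge2$ elements, the action space $\mathcal A$ is finite, and the observation space $\mathcal Z$ is standard Borel. The initial belief $b_0$, transition model $\mathbb P_T$ and reward $r$ are known and rational. Actions are taken at times $0,\dots,L-1$, where $L\ge2$. Rewards are unobserved and scaled so that $0\le r\le1/L$.

At each time $t\ge1$ the agent observes $z_t\sim P_{x_t}$. The distributions $P_x$ are unknown. A *simulator call* chooses $x$ and returns an independent sample of $P_x$. We write $P_x\varphi$ for the expectation of $\varphi$, and $\bar P=\frac1n\sum_xP_x$.

A history is $h_t=(h_t^-,z_t)$, where $h_t^-$ ends with the action $a_{t-1}$. For a deterministic policy $\pi$, let $\alpha^\pi_x(h_t)$ be the expected reward from time $t$ onward when $x_t=x$. Put $r_a=r(\cdot,a)$ and $(T_a\beta)_x=\sum_y\mathbb P_T(y|x,a)\beta_y$. For $a=\pi(h_t)$,

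$$\alpha^\pi(h_t)=r_a+T_a\beta^\pi,\qquad \beta^\pi_x=P_x\,\alpha^\pi_x(h_t,a,\cdot),\qquad \alpha^\pi(h_L)=0.\tag{1}$$

The value of $\pi$ is $V(\pi)$ and the optimal value is $V^*$. The optimal value when the state is revealed at every $t\ge1$ is $V_{\rm full}$.

The letters $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon,p\le1/2$, and $\tilde O$ hides polylogarithmic factors in $n,d,L,1/\varepsilon,1/p$. A scalar added to a vector is added to every coordinate.

## 3 Learned Alternative Observation Model

The collapse to full observability found in [6] affects every algorithm. It is an instance of one-sided inference in the sense of Donoho [17]. All proofs are in the appendices.

**Proposition 1.** Suppose an algorithm makes a bounded number of simulator calls and, for every observation model, outputs $U\ge V^*$ with probability at least $1-p$. Whenever all $P_x$ are atomless, it outputs $U\ge V_{\rm full}$ with probability at least $1-p$.

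### 3.1 Definition of the Comparison Class

Let $\mathcal F$ be a countable class of measurable classifiers $\mathcal Z\to\{0,1\}$, of VC dimension at most $d\ge1$. We assume that it contains the constants and is closed under complement. A *classification oracle* receives observations $z_i$ and rational weights $w_i$, and returns an $f\in\mathcal F$ maximizing $\sum_iw_if(z_i)$. Oracle calls and evaluations of returned classifiers count as single steps.

Let $\mathcal H$ consist of the functions $c_0+\sum_f\mu_ff$, where $\mu$ is a probability distribution on $\mathcal F$ and the *offset* $c_0$ is any real number.

**Definition 1.** A deterministic policy belongs to $\Pi_{\mathcal F}$ if the function $z\mapsto\alpha_x^\pi(h_t^-,z)$ lies in $\mathcal H$ for every $t\ge1$, $h_t^-$ and $x$.

The representation may change arbitrarily with the history and the state. The following sufficient conditions do not involve the sensor.

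**Lemma 1.**

(a) A deterministic finite-state controller of any size belongs to $\Pi_{\mathcal F}$ if, for every node and every set of nodes, $\mathcal F$ contains the indicator of the observations leading from that node into that set.

(b) Let $\mathcal Z=\{0,1\}^k$. Let $\mathcal F$ consist of the circuits of size at most $S$ and their complements, where $S$ is a suitable polynomial in $s,k,n,|\mathcal A|,L$. Then one can take $d=O(S\log S)$, and $\Pi_{\mathcal F}$ contains every policy that computes each action from the entire history by a circuit of size $s$.

**Definition 2.** An *$\varepsilon$-certificate* gives, for every action $a$, a possibly randomized policy $\pi_a$ starting with $a$ and numbers $lb(a),ub(a)$ such that $ub(a)-lb(a)\le\varepsilon$ and

$$V(\pi_a)\ge lb(a),\qquad V(\pi)\le ub(a)\quad\text{for all }\pi\in\Pi_{\mathcal F}\text{ starting with }a.$$

All these values refer to the real sensor. The policy with the largest $lb(a)$ has value at least $\sup_{\Pi_{\mathcal F}}V-\varepsilon$. If $\Pi_{\mathcal F}$ contains an optimal policy, the non-overlap test of [1] also applies: an action $a$ is optimal whenever $lb(a)>ub(a')$ for all $a'\ne a$.

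### 3.2 Performance Guarantees

A model can be far from the real sensor in total variation and still evaluate every policy in $\Pi_{\mathcal F}$ accurately. By the following standard identity, it only needs to agree with the sensor on $\mathcal F$.

**Lemma 2.** Let $\tilde V$ and $\tilde{\mathbb E}$ denote value and expectation under another observation model $\tilde P$ on $\mathcal Z$. For every deterministic $\pi$,

$$\tilde V(\pi)-V(\pi)=\sum_{t=1}^{L-1}\tilde{\mathbb E}\Big[(\tilde P_{x_t}-P_{x_t})\,\alpha^\pi_{x_t}(h_t^-,\cdot)\Big].\tag{2}$$

The optimal policy of such a model may lie outside $\Pi_{\mathcal F}$ and exploit the model's errors. In that case (2) turns the policy into a new test, which we use to correct the model. Only polynomially many corrections can occur.

A *tabular solver* is a deterministic oracle that receives an explicit finite POMDP, a time and a belief, and returns the optimal Q-values to a requested inverse-polynomial accuracy.

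**Theorem 1.** Given the simulator, a classification oracle and a tabular solver, there is an algorithm with running time polynomial in the input size, $L,d,1/\varepsilon$ and $\log(1/p)$ with the following property. For every observation model, with probability at least $1-p$, it returns an alternative space $\mathcal O$ of size $\tilde O(n^3L^4/\varepsilon^2)$, an explicit model $\mathbb P_O$, and policies $\pi_a$ such that

$$V(\pi)-\varepsilon/4\ \le\ Q_O(b_0,a)\ \le\ V(\pi_a)+\varepsilon/4$$

for every $a$ and every $\pi\in\Pi_{\mathcal F}$ starting with $a$. Here $Q_O$ is the optimal Q-function under $\mathbb P_O$. Each $\pi_a$ starts with $a$ and runs in polynomial time using the solver.

Solving the tabular problem to accuracy $\varepsilon/4$ therefore gives an $\varepsilon$-certificate. The size of $\mathcal O$ depends on neither $\mathcal Z$ nor $d$.

## 4 Node-Dependent Case: Least Favorable Models

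Theorem 1 draws new samples after every correction. We now plan from a single batch, letting the alternative model depend on the belief node.

Draw $N$ observations from each $P_x$, with empirical distribution $\hat P_x$, and draw $nN$ more from $\bar P$. Let $\mathcal O$ be the list of these $2nN$ observations. For a propagated belief $b$ and a nonempty compact convex set $K\subseteq[0,1]^n$ of continuation vectors, define

$$B(b,K)=\max_{v\in\mathcal H^n,\ \alpha^o\in K}\langle b,\beta\rangle,\qquad \beta_x=\hat P_xv_x-\frac4N\sum_{o\in\mathcal O}\big(v_x(o)-\alpha^o_x\big)_+ .\tag{3}$$

Here $v_x(z)$ is the value promised in state $x$ after observing $z$. The penalty charges for promises that no single continuation can keep.

We may take all offsets in $[-1,1]$ and $0\le\beta_x\le\max_{\alpha\in K}\alpha_x$. Indeed, lowering an offset above $1$ to $1$ increases $\beta_x$. If $\beta_x<0$, which holds whenever the offset is below $-1$, we replace $v_x$ by zero. The upper bound on $\beta_x$ follows from the penalties on the $N$ samples of $P_x$.

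**Proposition 2.** With the minimum taken over observation models on $\mathcal O$ satisfying $\mathbb P_O(o|x)\le4/N$,

$$B(b,K)=\min_{\mathbb P_O}\Big[\sum_{o}\max_{\alpha\in K}\sum_xb(x)\mathbb P_O(o|x)\alpha_x+\sum_xb(x)\max_{f\in\mathcal F}\Big(\hat P_xf-\sum_o\mathbb P_O(o|x)f(o)\Big)\Big].$$

The first term is the usual backup under an alternative model. The second measures how well a classifier can distinguish that model from the data. The choice $\mathbb P_O=\hat P$ gives the fully observable backup of [1], so (3) is never larger than that backup.

### 4.1 Performance Guarantees

Set $\eta=\varepsilon/(10L)$ and $\zeta=\eta/(4L)$. Let $\mathcal B$ be the beliefs whose entries are multiples of $1/\lceil n/\zeta\rceil$. This is a $\zeta$-net in $\ell_1$ with at most $(C/\zeta)^n$ points.

The planner starts with $K_L=\{0\}$. For $t=L-1,\dots,0$ and each $b\in\mathcal B$, it solves (3) with $K=K_{t+1}$. It stores the maximizer $v^{t,b}$ and rounds $\beta$ down to multiples of $\zeta$, obtaining $\beta^{t,b}$. It sets

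$$K_t=\operatorname{conv}\{r_a+T_a\beta^{t,b}:a\in\mathcal A,\ b\in\mathcal B\},\qquad W(a)=\max_{b\in\mathcal B}\langle b_0,r_a+T_a\beta^{0,b}\rangle .$$

Two points require proof. First, promises that can be kept on the batch must also be nearly achievable on new observations. We measure the shortfall of a vector $y$ by

$$\psi_{b,K}(y)=\min_{\alpha\in K}\max_x\,b(x)(y_x-\alpha_x)_+ .$$

The weights $b(x)$ save a factor of $n$ in the sample size.

**Lemma 3.** Fix $K$ independently of the batch. If $N$ exceeds a threshold of order $\tilde O(d/\eta^2)$, then with probability at least $1-p$, every belief $b$ and every $v\in\mathcal H^n$ with offsets in $[-2,1]$ satisfy

$$n\bar P\,\psi_{b,K}(v-\eta)\le\frac4N\sum_{o\in\mathcal O}\psi_{b,K}(v(o))+\eta .$$

Second, the sets $K_t$ do depend on the batch. Using a new batch at every level would cost an extra factor of $L$. We avoid this because the fluctuations of (3), unlike its bias, are bounded independently of $d$. Define

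$$\operatorname{dist}(K,K')=\max_{\text{beliefs }b}\Big|\max_{\alpha\in K}\langle b,\alpha\rangle-\max_{\alpha\in K'}\langle b,\alpha\rangle\Big| .$$

**Lemma 4.** If $N$ exceeds a threshold of order $\tilde O(n^2L^2/\eta^2)$, there are nonrandom compact convex sets $\bar K_t\subseteq[0,1]^n$ such that, with probability at least $1-p$, $\operatorname{dist}(K_t,\bar K_t)\le\eta$ for all $t$.

**Theorem 2.** Assume a classification oracle. For every observation model, using

$$\tilde O\big(n(d+n^2L^2)L^2/\varepsilon^2\big)$$

simulator calls, one can construct controllers $\pi_a$ that, together with $lb(a)=W(a)-8L\eta$ and $ub(a)=W(a)+2L\eta$, form an $\varepsilon$-certificate with probability at least $1-p$. The running time, including oracle calls, is $(L/\varepsilon)^{O(n)}$ times a polynomial in the input size, $d$ and $\log(1/p)$.

### 4.2 Bounds Analysis

The next bound holds for all algorithms, whatever their running time.

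**Theorem 3.** Let $L\ge3$, $d\ge\max(n,2+\log_2L)$ and $\varepsilon,p\le c$. There are a class $\mathcal F$ of VC dimension at most $d$, and known dynamics and rewards with at most $n$ states and two actions, for which the following holds. Suppose an algorithm makes at most $M$ simulator calls and, for every observation model, returns with probability at least $1-p$ a policy of value at least $\sup_{\Pi_{\mathcal F}}V-\varepsilon$. Then

$$M\ge c\,\frac{ndL^2}{\varepsilon^2\log L}.$$

Thus, for $d\ge n^2L^2$ and under these conditions, the worst-case cost of an $\varepsilon$-certificate is $\tilde\Theta(ndL^2/\varepsilon^2)$ simulator calls.

## 5 Conclusion

For a finite state space with known dynamics and rewards, an alternative observation model with tight guarantees can be learned from samples of any sensor. The guarantees are relative to a policy class, and Proposition 1 shows that they cannot extend to all policies. Both algorithms assume exact classification, which is computationally hard for many classes. The first also uses a tabular solver, and the second is exponential in $n$. It remains open whether a polynomial-time reduction can attain the optimal sample size.

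## A Proofs of Proposition 1 and Lemmas 1 and 2

**Proposition 1.** Suppose the algorithm makes at most $M$ calls. Draw $m$ observations from each $P_x$ and let $P'_x$ be uniform on them. Almost surely all draws are distinct, so the optimal value under $P'$ is $V_{\rm full}$. Averaged over the draws, a run on $P'$ can be coupled with a run on $P$ until a stored observation is returned twice. That event has probability at most $M^2/m$. Hence $\Pr_P(U\ge V_{\rm full})\ge1-p-M^2/m$. Let $m\to\infty$. ∎

**Lemma 1.** (a) The function $\varphi(z)=\alpha^\pi_x(h_t^-,z)$ depends only on the node reached. Its superlevel sets therefore belong to $\mathcal F$, and $\varphi=\int_0^1\mathbf 1[\varphi>\theta]\,d\theta$.

(b) Draw a *tape*: an independent observation for every later time and state, and an independent successor for every time, state and action. Also draw $j$ uniformly from $\{0,\dots,L-1\}$ and $\theta$ uniformly from $[0,1]$. Given these draws, $h_t^-$ and $x_t$, the indicator $\mathbf 1[j\ge t,\ Lr(x_j,a_j)>\theta]$ is a function of $z_t$. It is computed by at most $L$ policy circuits and polynomial-size lookup tables, and its expectation is $\alpha^\pi_{x_t}(h_t^-,z_t)$. Counting circuits gives the bound on $d$. ∎

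**Lemma 2.** Let $V^{(t)}$ be the value when the first $t$ observations come from $\tilde P$ and the rest from $P$. The $t$-th term of (2) equals $V^{(t)}-V^{(t-1)}$, and the sum telescopes. ∎

## B Proof of Theorem 1

Put $\delta=c\varepsilon/L^2$. The algorithm maintains a strictly positive state predictor $g(x|z)$, initially uniform. Define

$$G_x\varphi=n\bar P[g(x|\cdot)\varphi],\qquad D_x(\varphi)=P_x\varphi-G_x\varphi .$$

A *witness* is a pair $(x,\varphi)$ with $|\varphi|\le1$ and $D_x(\varphi)\ge\delta$.

**Corrections.** Given a witness, multiply $g(x|z)$ by $1+\delta\varphi(z)/2$ and renormalize over states. The loss $\frac1n\sum_yP_y[-\ln g(y|\cdot)]$ is nonnegative and initially equals $\ln n$. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, a correction changes the loss by

$$-\frac1nP_x\ln\Big(1+\frac{\delta\varphi}2\Big)+\bar P\ln\Big(1+\frac{\delta g(x|\cdot)\varphi}2\Big)\le-\frac{\delta}{2n}D_x(\varphi)+\frac{\delta^2}{4n}\le-\frac{\delta^2}{4n}.$$

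There are therefore at most $4n\ln n/\delta^2$ corrections.

Each round performs the following three steps with fresh samples. When a witness is found, we correct $g$ and begin a new round. We divide the failure probability among the polynomially many steps and condition on their success.

**Step 1: test the classifiers.** By VC uniform convergence, polynomially many samples estimate $D_x(f)$ within $\delta/2$ for all $x$ and $f\in\mathcal F$. The oracle maximizes these estimates and their negatives. An estimate of absolute value at least $3\delta/2$ gives a witness.

Otherwise $|D_x(f)|\le2\delta$ for all $x$ and $f$, and in particular $|G_x1-1|\le2\delta$. The probability measures $\tilde P_x=G_x/G_x1$ then satisfy

$$|\tilde P_x\varphi-G_x\varphi|\le2\delta\quad(|\varphi|\le1),\qquad|\tilde P_xf-P_xf|\le4\delta\quad(f\in\mathcal F).\tag{4}$$

Let $\tilde Q$ be the optimal Q-function under $\tilde P$. By Lemma 2,

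$$V(\pi)\le\tilde Q(b_0,a)+4L\delta\quad\text{for all }\pi\in\Pi_{\mathcal F}\text{ starting with }a.\tag{5}$$

We can sample $\tilde P_x$ by drawing $z\sim\bar P$ and accepting it with probability $g(x|z)$. Each trial succeeds with probability at least $1/(2n)$.

**Step 2: build the table.** Draw $o_1,\dots,o_m\sim\bar P$ and set $\mathbb P_O(i|x)=g(x|o_i)/\sum_jg(x|o_j)$.

Let $\lambda_x=ng(x|\cdot)/G_x1\le2n$ be the density of $\tilde P_x$ with respect to $\bar P$. Extend the optimal value functions $\tilde V^*_t$ homogeneously to nonnegative vectors. They are 1-Lipschitz in $\ell_1$ and do not depend on the $o_i$.

The observation backup at a propagated belief $b$ is $\bar P\,\tilde V^*_t(\lambda\odot b)$, where $\odot$ is the coordinatewise product. The integrand lies in $[0,2n]$ and is $2n$-Lipschitz in $b$. Apply Hoeffding's inequality on a net of $(Cn/\delta)^n$ beliefs. For $m=\tilde O(n^3/\delta^2)$, the sample average is within $\delta$ of the backup for all $b$ and $t$. Likewise $|\frac1m\sum_i\lambda_x(o_i)-1|\le\delta$ for all $x$, so

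$$\sum_i\big|\mathbb P_O(i|x)-\lambda_x(o_i)/m\big|\le\delta .$$

The two models' backups of $\tilde V^*_t$ therefore differ by at most $2\delta$. Backups are nonexpansive in the supremum norm, so

$$|Q_O-\tilde Q|\le2L\delta\quad\text{at all times, beliefs and actions.}\tag{6}$$

Let $\pi_a$ first play $a$. It then runs the Bayes filter with $g(x|z)$ as the likelihood, and acts greedily on the solver's $\delta$-accurate values of $Q_O$.

Its likelihoods $ng(x|\cdot)$ differ from $\lambda_x$ by factors in $[1-2\delta,1+2\delta]$. Its belief is thus within $O(L\delta)$ in $\ell_1$ of the exact posterior under $\tilde P$. By (6), each action after the first loses $O(L\delta)$ in $\tilde Q$. Summing over time gives

$$\tilde V(\pi_a)\ge\tilde Q(b_0,a)-O(L^2\delta).\tag{7}$$

**Step 3: test the policies.** For each $a$, generate a random pair $(x,\varphi)$ as follows. Choose $t$ uniformly from $\{1,\dots,L-1\}$. Run $\pi_a$ under $\tilde P$ to obtain $h_t^-$ and $x=x_t$. Draw a tape from the real model, as in Appendix A. Let $\varphi(z)\in[0,1]$ be the reward that $\pi_a$ collects from time $t$ onward when $z_t=z$ and the tape determines the rest. By Lemma 2,

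$$\tilde V(\pi_a)-V(\pi_a)=(L-1)\,\mathbb E[(\tilde P_x-P_x)\varphi].$$

Draw $\lceil\delta^{-1}\ln(1/p')\rceil$ such pairs, where $p'$ is the failure probability allotted to this test. Estimate each $D_x(-\varphi)$ within $\delta/2$. An estimate of at least $3\delta/2$ gives a witness.

If pairs with $D_x(-\varphi)>2\delta$ have probability greater than $\delta$, one of them is drawn except with probability $p'$. So when no witness is found, (4) gives

$$\tilde V(\pi_a)-V(\pi_a)\le5L\delta .\tag{8}$$

The algorithm stops at the first round without a witness. For small enough $c$, inequalities (5)–(8) give the claimed bounds.

**Running time.** When a test $\varphi$ is created, store the current values of $g$ on the observations in its history and tape. Evaluating $\varphi(z)$ then requires only that round's $g(\cdot|z)$ and at most $L$ solver calls. After $k$ corrections, $g(\cdot|z)$ is computed sequentially with at most $kL$ solver calls. Its unnormalized entries are products of at most $k$ rationals of polynomial length. ∎

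## C Proof of Proposition 2

Write $\frac4N(y)_+=\max_{0\le q\le4/N}qy$ in each penalty term, with one variable $q_{o,x}$ per term. The objective of (3) becomes

$$\sum_xb(x)\Big(\hat P_xv_x-\sum_oq_{o,x}v_x(o)\Big)+\sum_o\sum_xb(x)q_{o,x}\alpha^o_x,$$

minimized over $q$. It is affine in $q$ and in $(v,\alpha)$, and $q$ ranges over a compact convex set. The minimax theorem lets us maximize first. The free offset of $v_x$ forces $\sum_oq_{o,x}=1$ whenever $b(x)>0$, and the other rows are irrelevant. Maximizing over the mixtures and the $\alpha^o$ gives the formula with $\mathbb P_O(o|x)=q_{o,x}$. ∎

## D Proof of Lemma 3

Say that $y$ is *covered* by $K$ if $y\le\alpha$ coordinatewise for some $\alpha\in K$. We use only the $m=nN$ observations drawn from $\bar P$, with empirical distribution $\bar P_m$. Put $\Lambda=\ln(2nm/\eta)$.

**Sparse functions.** Call $u:\mathcal Z\to\mathbb R^n$ *$k$-sparse* if it uses at most $k$ classifiers in total and each coordinate is either zero or an average of classifiers plus a multiple of $\eta/4$ in $[-6,1]$. Let $E_u=\{z:u(z)\text{ is not covered by }K\}$. By Sauer's lemma, these sets pick out at most

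$$\big(1+29n\eta^{-1}(2m+1)^d\big)^k\le e^{Ckd\Lambda}$$

subsets of any $2m$ points.

We use the relative VC inequality [18, Theorem 5.1]. If a class picks out at most $J$ subsets of any $2m$ points, then with probability at least $1-p'$ all its members satisfy

$$\bar P(E)-\bar P_m(E)\le2\sqrt{\bar P(E)\ln(4J/p')/m}.$$

Taking $p'=p2^{-k-1}$ and a union bound, we obtain, for all $k\ge0$ and all $k$-sparse $u$,

$$\bar P(E_u)\le2\bar P_m(E_u)+\frac Cm\big(kd\Lambda+\ln(1/p)\big).\tag{9}$$

**Sparsification.** Fix $b$, $v$ and $s>0$. Set

$$v'_x=v_x-\frac{s}{2b(x)},\qquad\gamma_x=\eta+\frac{s}{2b(x)},$$

with $s/0=\infty$. Then $\psi_{b,K}(v(z))\le s/2$ exactly when $v'(z)$ is covered. Similarly, $\psi_{b,K}(v(z)-\eta)>s$ exactly when $v'(z)-\gamma$ is not covered.

If $s>4b(x)$, then $v'_x<0$ because $v_x\le2$. Such a coordinate does not affect covering, and we set $u_x=0$.

For every other $x$ we have $\gamma_x\le3$. Draw $k_x=\lceil8\ln(2nm)/\gamma_x^2\rceil$ classifiers independently from the mixture defining $v_x$. Let $u_x$ be their average plus the offset of $v'_x-\gamma_x/2$, rounded to the nearest multiple of $\eta/4$. The resulting $u$ is $k$-sparse with $k\le C\Lambda\sum_x\gamma_x^{-2}$.

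For each fixed $z$, Hoeffding's inequality shows that, with probability at least $1-1/m$, all the sampled coordinates satisfy

$$v'_x(z)-\gamma_x\le u_x(z)\le v'_x(z).$$

On this event, $\psi_{b,K}(v(z)-\eta)>s$ implies $z\in E_u$, which in turn implies $\psi_{b,K}(v(z))>s/2$. Averaging (9) over $u$ therefore gives

$$\bar P\big(\psi_{b,K}(v-\eta)>s\big)\le2\bar P_m\big(\psi_{b,K}(v)>s/2\big)+\frac Cm\Big(d\Lambda^2\sum_x\gamma_x^{-2}+\ln\frac1p\Big).$$

**Integration.** We have $\psi_{b,K}(v-\eta)\le2$ and

$$\sum_x\int_0^\infty\gamma_x^{-2}\,ds=\sum_x\frac{2b(x)}\eta=\frac2\eta .$$

Integrating over $s\in[0,2]$ and multiplying by $n$ yields

$$n\bar P\,\psi_{b,K}(v-\eta)\le4n\bar P_m\psi_{b,K}(v)+\frac CN\Big(\frac{d\Lambda^2}\eta+\ln\frac1p\Big).$$

The first term on the right is at most $\frac4N\sum_{o\in\mathcal O}\psi_{b,K}(v(o))$. The second is at most $\eta$ for $N$ as in the statement. ∎

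## E Proof of Lemma 4

By the minimax theorem,

$$y\text{ is covered by }K\iff\langle b,y\rangle\le\max_{\alpha\in K}\langle b,\alpha\rangle\ \text{ for all beliefs }b.\tag{10}$$

Thus, if $\operatorname{dist}(K,K')=\Delta$, then $\alpha-\Delta$ is covered by $K'$ for every $\alpha\in K$, and conversely. Replacing $v$ by $v-\Delta$ in (3) gives

$$|B(b,K)-B(b,K')|\le\operatorname{dist}(K,K').\tag{11}$$

Define $\bar K_L=\{0\}$. Given $\bar K_{t+1}$, let $\bar\beta^{t,b}$ be the expectation, over a random batch, of an optimal vector $\beta$ in (3) for $(b,\bar K_{t+1})$, normalized as in Section 4. A measurable choice exists because the program depends on the batch only through the set of labelings that $\mathcal F$ induces on it. Put

$$\bar K_t=\operatorname{conv}\{r_a+T_a\bar\beta^{t,b}:a\in\mathcal A,\ b\in\mathcal B\}.$$

Functions in $\mathcal H$ have oscillation at most one. Replacing one observation therefore changes the objective of (3), and hence its maximum, by at most $5/N$. McDiarmid's inequality gives

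$$\Pr\big(|B(b,\bar K_{t+1})-\mathbb EB(b,\bar K_{t+1})|>\zeta\big)\le2e^{-\zeta^2N/(25n)}.$$

Since $\ln|\mathcal B|=\tilde O(n)$, all these deviations are at most $\zeta$, for all $t$ and $b\in\mathcal B$, with probability at least $1-p$.

Let $b'$ be any belief and $b$ its nearest grid point. Optimality at $b$, the mesh size and the rounding give

$$\Big|\max_{b''\in\mathcal B}\langle b',\beta^{t,b''}\rangle-B(b,K_{t+1})\Big|\le2\zeta,\qquad\Big|\max_{b''\in\mathcal B}\langle b',\bar\beta^{t,b''}\rangle-\mathbb EB(b,\bar K_{t+1})\Big|\le\zeta .$$

Apply these bounds to $b'=T_a^\top\mu$ for each belief $\mu$ and action $a$. Together with (11), they yield

$$\operatorname{dist}(K_t,\bar K_t)\le\operatorname{dist}(K_{t+1},\bar K_{t+1})+4\zeta .$$

The total over all levels is at most $4L\zeta=\eta$. ∎

## F Proof of Theorem 2

Take $N=\tilde O((d+n^2L^2)/\eta^2)$ large enough. With probability at least $1-p/2$, the following all hold: the conclusion of Lemma 4, the conclusion of Lemma 3 for every $\bar K_t$, and the VC bound

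$$|\hat P_x\varphi-P_x\varphi|\le\eta\qquad(x\in\mathcal X,\ \varphi\in\mathcal H).\tag{12}$$

**Upper bound.** Let $\pi\in\Pi_{\mathcal F}$ and $e_t=2(L-t)\eta$. We show by backward induction that $\alpha^\pi(h_t)-e_t$ is covered by $K_t$ for every history. This is clear for $t=L$.

Let $a=\pi(h_t)$. The function $v=\alpha^\pi(h_t,a,\cdot)-e_{t+1}$ belongs to $\mathcal H^n$. By induction, the $\alpha^o$ can be chosen so that it incurs no penalty. With $\beta^\pi$ as in (1), inequality (12) gives

$$B(b,K_{t+1})\ge\langle b,\beta^\pi\rangle-e_{t+1}-\eta .$$

For any belief $\mu$, let $b$ be the grid point nearest to $T_a^\top\mu$. The mesh and the rounding cost at most $2\zeta\le\eta$, so

$$\langle\mu,r_a+T_a\beta^{t,b}\rangle\ge\langle\mu,\alpha^\pi(h_t)\rangle-e_t .$$

By (10), this completes the induction. Taking $t=0$ and $\mu=b_0$ gives $V(\pi)\le W(a)+2L\eta$.

**Acting on new observations.** Fix $t$ and $b\in\mathcal B$, and abbreviate $v=v^{t,b}$, $K=K_{t+1}$ and $\bar K=\bar K_{t+1}$. Let $\rho^{t,b}(z)\in K$ attain the minimum in $\psi_{b,K}(v(z)-3\eta)$. Using $\operatorname{dist}(K,\bar K)\le\eta$ before and after Lemma 3,

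$$\begin{aligned}n\bar P\,\psi_{b,K}(v-3\eta)&\le n\bar P\,\psi_{b,\bar K}(v-2\eta)\\&\le\frac4N\sum_o\psi_{b,\bar K}(v(o)-\eta)+\eta\\&\le\frac4N\sum_o\sum_xb(x)\big(v_x(o)-\alpha^o_x\big)_++\eta .\end{aligned}$$

The double sum, with its factor $4/N$, is the penalty already charged in (3). By definition of $\rho^{t,b}$,

$$b(x)\rho^{t,b}_x(z)\ge b(x)(v_x(z)-3\eta)-\psi_{b,K}(v(z)-3\eta).$$

Integrate against $P_x$, sum over $x$, and use (12). This gives

$$\sum_xb(x)P_x\rho^{t,b}_x\ge B(b,K_{t+1})-5\eta .\tag{13}$$

**The controller.** The agent cannot compute its true belief, so we need a coordinatewise version of (13). Draw $N$ further observations from each state. Use them to estimate every $P_x\rho^{t,b}_x$ by its sample mean $\hat\beta^{t,b}_x$. The rules were fixed before these draws, so all estimates are accurate to $\eta$ with probability at least $1-p/2$.

Let $\beta$ be any of the stored vectors at level $t$. For $b\in\mathcal B$ we have $\langle b,\beta\rangle\le B(b,K_{t+1})$, so (13) gives $\langle b,\hat\beta^{t,b}-\beta\rangle\ge-6\eta$. For an arbitrary belief, the nearest grid point gives the same bound with $7\eta$. By (10), a linear program finds a distribution $\lambda$ on $\mathcal B$ with $\sum_b\lambda_b\hat\beta^{t,b}\ge\beta-7\eta$. Consequently,

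$$\sum_b\lambda_bP_x\rho^{t,b}_x\ge\beta_x-8\eta\quad\text{for every }x.\tag{14}$$

Create a controller node for each generator $r_a+T_a\beta$ of $K_t$, labelled by that vector. At this node the controller plays $a$, draws $b\sim\lambda$, and observes $z$. It then moves to a random node at level $t+1$ whose expected label is $\rho^{t,b}(z)$. This is possible because $\rho^{t,b}(z)\in K_{t+1}$.

By (14) and backward induction, the controller's expected reward from each state is at least the corresponding coordinate of its label minus $8(L-t)\eta$. Starting at the node attaining $W(a)$ gives $V(\pi_a)\ge W(a)-8L\eta$.

**Cost.** We used $3nN$ simulator calls. The restrictions of $\mathcal F$ to $\mathcal O$ span a $0/1$ polytope, over which the classification oracle optimizes linear functions. The remaining constraints of (3) form an explicit linear program. By the equivalence of optimization and separation for rational polytopes [19], (3) is solvable in time polynomial in $n,N,|\mathcal A||\mathcal B|$ and the encoding length.

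The same equivalence decomposes each mixture into polynomially many vertices. One oracle call finds a classifier realizing each vertex, which defines $v^{t,b}$ on all of $\mathcal Z$. Rounding keeps the encoding length bounded across levels. There are $L|\mathcal B|$ backups and $|\mathcal B|=(L/\varepsilon)^{O(n)}$, which gives the stated running time. ∎

## G Proof of Theorem 3

**The POMDP.** Let $q=\lfloor n/2\rfloor$. The state $(j,\sigma)\in[q]\times\{\pm1\}$ is uniform and never changes. The actions are $\pm1$, and the reward is $1/L$ when the action equals $\sigma$ and zero otherwise.

Observation models are indexed by $\theta\in\{\pm1\}^{q\times D}$. State $(j,\sigma)$ emits $(j,i,y)$, where $i$ is uniform in $[D]$ and $y\in\{\pm1\}$ has conditional mean $\kappa\sigma\theta_{ji}$. Here $\kappa=w/\sqrt L$, and $D$ and $w\le1/2$ are chosen below.

Let $\pi_\theta$ read $j$ from the first observation. At time $t$ it plays the majority of the votes $\theta_{ji_s}y_s$ for $2\le s\le t$, breaking ties by $+1$.

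**The class.** At $t=1$, the value-to-go of $\pi_\theta$ depends on $z_t$ only through $j$. At $t\ge2$, it depends only on the vote.

Changing that vote changes the action at time $s\ge t$ only if the sum of the $s-t$ later votes takes one particular value. Given the state, these votes are independent and identically distributed, with mean in $[-\frac12,\frac12]$. The event therefore has probability at most $C/\sqrt{s-t+1}$. Summing over $s$, the value-to-go has the form

$$\text{constant}+\Delta\,\theta_{ji}y,\qquad|2\Delta|\le\min(1,C/\sqrt L).\tag{15}$$

Choose a power of two $H\in[cL,L]$ such that $|2\Delta|\le H^{-1/2}$ always holds. Put $k=\lfloor(d-1)/\log_2(2H)\rfloor$ and $D=kH$. Then $D\ge cdL/\log L$.

Divide $[D]$ into $k$ blocks of size $H$. Let $\mathcal F$ contain all Boolean functions of $j$, and all functions $(1+y\chi(i))/2$ where $\chi$ is a signed row of a fixed $H\times H$ Hadamard matrix on each block. Then $|\mathcal F|\le2^q+(2H)^k\le2^d$, so its VC dimension is at most $d$.

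A vector on one block with entries bounded by $H^{-1/2}$ has Hadamard coefficients of $\ell_1$ norm at most one. It is therefore a mixture of signed rows. Taking product mixtures across blocks shows that (15) belongs to $\mathcal H$. Every $[0,1]$-valued function of $j$ also belongs to $\mathcal H$. Hence $\pi_\theta\in\Pi_{\mathcal F}$.

**Values.** Let $\mathbb E_0$ denote expectation when $j$ is uniform and the pairs $(i_s,y_s)$ are independent and uniform. The signs $\xi_s=\theta_{ji_s}y_s$ are then independent and fair. Given $\sigma$, the actual observations have density $\prod_s(1+\sigma\kappa\xi_s)$. If a policy's expected action at time $t$ is $A(z_{1:t})\in[-1,1]$, then

$$\Pr(a_t=\sigma)-\frac12=\frac12\,\mathbb E_0\Big[A\Big(\kappa\sum_{s\le t}\xi_s+R\Big)\Big].\tag{16}$$

Here $R$ collects the odd terms of degree at least three, so $\mathbb E_0R^2\le\sum_{\ell\ge3}w^{2\ell}/\ell!\le w^6$.

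By Cauchy–Schwarz, every policy has value at least $\frac12-w$. For $\pi_\theta$, Khintchine's inequality gives $\mathbb E_0|\sum_{s=2}^t\xi_s|\ge\sqrt{(t-1)/2}$ when $t\ge2$. Averaging (16) over time yields

$$V(\pi_\theta)\ge\tfrac12+c_1w-w^3/2$$

for an absolute constant $c_1>0$. Take $w=4\varepsilon/c_1$. When $\varepsilon$ and $p$ are small enough, the policy $\hat\pi$ returned by the algorithm must satisfy, for every $\theta$,

$$\mathbb EV(\hat\pi)\ge\tfrac12+c_1w/2 .\tag{17}$$

**Information.** Choose $\theta$ uniformly. Let $Y$ be the transcript of the algorithm, including its randomness, and put $\bar\theta=\mathbb E[\theta|Y]$. Every simulator response has Kullback–Leibler divergence at most $\kappa^2$ from the response with a fair $y$. The chain rule gives $I(\theta;Y)\le M\kappa^2$, even for adaptive calls. Independence of the coordinates of $\theta$ and Pinsker's inequality give

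$$\sum_{j,i}\mathbb E\,\bar\theta_{ji}^2\le2\sum_{j,i}I(\theta_{ji};Y)\le2M\kappa^2 .$$

Condition on $Y$ in (16), which replaces $\theta$ by $\bar\theta$ in the linear term. Cauchy–Schwarz and Jensen's inequality then give

$$\mathbb EV(\hat\pi)\le\frac12+\frac w2\sqrt{\frac{2M\kappa^2}{qD}}+\frac{w^3}2 .$$

For small enough $w$, comparison with (17) forces

$$M\ge c\,\frac{qD}{\kappa^2}=c\,\frac{qDL}{w^2}\ge c'\,\frac{ndL^2}{\varepsilon^2\log L}.\qquad∎$$
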